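\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Online Learning with Best-Action Queries: A Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A best-action query tells an online learner, before it acts, which action has the smallest loss in the current round. Russo et al.\ (2024) showed that with a sublinear budget of $k$ queries over $T$ rounds, the minimax regret is $\Theta(\min\{\sqrt T,T/k\})$ under full feedback and $\Theta(\min\{T/\sqrt k,T^2/k^2\})$ under label efficient feedback. We give a short, elementary proof of this theorem. For the upper bounds, a single algorithm serves both models, and swapping one query replaces importance weighting and concentration. For the lower bounds, a single instance serves both models, and two moments of a sum of random signs replace information theory. Our upper bounds keep or improve the original constants. The proof covers every budget $1\le k\le T$, and shows that both rates carry a factor $1-k/T$.
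\end{abstract}

\section{Introduction}

In online learning with a fixed set of actions, the regret against the best action in hindsight grows like $\sqrt T$ over $T$ rounds \cite{CBL06}. Russo, Celli, Colini Baldeschi, Fusco, Haimovich, Karamshuk, Leonardi and Tax \cite{Russo24} asked how much of this regret disappears if, in $k$ rounds of its choice, the learner is told the best action in advance. Their motivating example is content moderation, where only a few decisions can be passed to a human reviewer. They determined the minimax rate in two feedback models.

Their proof of the full feedback upper bound is already short. The other three bounds need considerably more machinery. In this paper we prove all four bounds without it.

\subsection{The Model}

There are $n\ge2$ actions, $T$ rounds and a budget $k\in[T]=\{1,\dots,T\}$. An oblivious adversary fixes losses $\ell_t(i)\in[0,1]$. At the start of round $t$ the learner may issue a \emph{best-action query}, which returns the first minimizer $i_t^*$ of $\ell_t$. It then plays an action $i_t$. The set $Q$ of queried rounds may be chosen adaptively and at random, but $|Q|\le k$ must always hold.

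After playing, the learner sees the vector $\ell_t$ if $t$ lies in the set $F$ of \emph{observed} rounds, and sees nothing otherwise. We let $m$ be the largest possible size of $F$:
\[
\text{full feedback: } F=[T],\ m=T;\qquad
\text{label efficient feedback: } F=Q,\ m=k.
\]
Write $L_T(\cA)=\E\sum_t\ell_t(i_t)$ for the loss of an algorithm $\cA$, and $L_T^*=\min_i\sum_t\ell_t(i)$ for that of the best fixed action. The regret $R_T(\cA)$ is the supremum of $L_T(\cA)-L_T^*$ over all loss sequences. Throughout, $\alpha=k/T$ and logarithms are natural.

\subsection{Our Results}

We prove the main theorem of \cite{Russo24} in the following form.

\begin{theorem}\label{thm:main}
Let $\rho=\min\{\sqrt T,T/k\}$ under full feedback, and $\rho=\min\{T/\sqrt k,T^2/k^2\}$ under label efficient feedback. For all $n\ge2$ and $k\in[T]$,
\[
\frac{(1-\alpha)\,\rho}{1632}\ \le\ \inf_{\cA}R_T(\cA)\ \le\ 6\,(1-\alpha)\,\rho\log n .
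\]
\end{theorem}

\paragraph{Upper bounds.} Theorems~\ref{thm:full} and~\ref{thm:le} are more precise. They imply the two guarantees stated in \cite{Russo24},
\[
\min\Big\{\sqrt{T\log n},\ \frac{T\log n}{k}\Big\}
\qquad\text{and}\qquad
2\min\Big\{T\sqrt{\frac{2\log n}{k}},\ \frac{T^2\log n}{k^2}\Big\}.
\]
The second is stated there for $k\ge\sqrt{(T\log T)/2}-1$. We need no such restriction.

\paragraph{Lower bounds.} Theorem~\ref{thm:lb} treats both models at once. The lower bounds of \cite{Russo24} are printed for all $k\in[T]$ without the factor $1-\alpha$. This factor does not affect the rates for sublinear budgets. It cannot be dropped in general, since a learner that queries every round has no positive regret, and Theorem~\ref{thm:main} shows that it is the right correction. For $k\le0.97\,T$, our constants in both branches of the minimum are at least those of \cite{Russo24}.

\subsection{Technical Challenges}

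\paragraph{Respecting the budget.} Under label efficient feedback, the learner's weights depend on where it has queried. In \cite{Russo24}, queries are decided by independent coins, which makes importance-weighted loss estimates conditionally unbiased. The coins may exceed the budget. That proof therefore lowers the query rate, analyzes an auxiliary algorithm with no budget, bounds the probability of overflow, and transfers the guarantee by conditioning.

We query a uniformly random set of exactly $k$ rounds. Conditioning on whether a round belongs to this set changes the set by one swap, and one swap barely changes the weights. This observation (Lemma~\ref{lem:swap}) replaces all of the steps above.

\paragraph{Limiting what the learner knows.} The lower bounds of \cite{Russo24} reduce the problem to testing between two distributions. They use the Bretagnolle--Huber inequality, an adaptive chain rule and an estimate for the KL divergence, and four settings of two parameters.

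We draw the losses from a deck of $12m$ cards, of which $s$ carry fair random signs and the rest are blank. Per round and in common units, the best fixed action gains the absolute sum of the deck, which is of order $\sqrt s$. The learner sees at most a twelfth of the deck, so without a query it gains at most half as much. With a query it gains at most $s$. The regret is thus at least of order $(cT\sqrt s-ks)/m$ for a constant $c>0$, and optimizing $s$ gives all the rates.

\section{Related Work}

\paragraph{Queries and probes.} The model and the rates are due to Russo et al.\ \cite{Russo24}. So are three ideas that we keep: querying uniformly, subtracting the smallest loss of each round, and weakening the oracle by making the actions disagree only rarely. Our full feedback upper bound is their argument with a different learning rate.

Later work varies the model. Bacchiocchi et al.\ \cite{BCMS26} study best-action queries with bandit feedback. Di Gregorio et al.\ \cite{DGLR26} study a budget of noisy pairwise comparisons, including for experts with full feedback; we have not compared our proofs with theirs, and claim no priority over them in that case. Probes that are available in every round are studied in \cite{BGIKM23,Guan26}.

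\paragraph{Hedge and stability.} Lemma~\ref{lem:hedge} is the small-loss bound of Freund and Schapire \cite{FS97}. Label efficient prediction with independent coins is analyzed in \cite{CBLS05}. Lemma~\ref{lem:swap} combines the replace-one argument of algorithmic stability \cite{BE02} with the calculation showing that the exponential mechanism is private \cite{MT07}. Abernethy et al.\ \cite{AJLMT19} use stability of this kind to derive small-loss regret bounds.

\paragraph{Random signs.} Fair signs and Khintchine's inequality are the classical route to the $\sqrt T$ lower bound \cite{CBL06}. Labeling at random a domain larger than the sample is the device behind the no-free-lunch theorem \cite[Chapter~5]{SSBD14}. Our deck combines the two. The tools are thus standard, and our contribution is their use for this theorem.

\section{Hedge with $k$ Uniform Queries}

We use Algorithm~\ref{alg:hedge} in both feedback models. Only the learning rate $\eta>0$ changes.

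\begin{algorithm}[ht]
\caption{Hedge on the observed rounds}\label{alg:hedge}
\begin{algorithmic}[1]
\State Draw $Q$ uniformly among the $k$-element subsets of $[T]$
\For{$t=1,\dots,T$}
\State Let $w_t(i)=\exp\big(-\eta\sum_{u\in F,\,u<t}\ell_u(i)\big)$ and $p_t(i)=w_t(i)/\sum_jw_t(j)$
\State If $t\in Q$, query and play $i^*_t$; otherwise play $i_t\sim p_t$
\EndFor
\end{algorithmic}
\end{algorithm}

Subtracting $\ell_t(i_t^*)$ from all losses of round $t$ changes neither the algorithm's choices nor its regret. In this section we therefore assume $\ell_t(i^*_t)=0$. Queried rounds then cost nothing, so with $h_t=\sum_ip_t(i)\ell_t(i)$ we have
\begin{equation}\label{eq:loss}
L_T(\cA)=\E\sum_{t\notin Q}h_t\le T-k .
\end{equation}
This settles both upper bounds for $k=T$, and we assume $k<T$ below.

\begin{lemma}\label{lem:hedge}
For every realization of $F$ and every action $i$,
\[
\sum_{t\in F}h_t\le(1+\eta)\Big(\sum_{t\in F}\ell_t(i)+\frac{\log n}{\eta}\Big).
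\]
\end{lemma}

\begin{proof}
For $x\in[0,1]$ we have $e^{-\eta x}\le\frac1{1+\eta x}\le1-\frac{\eta x}{1+\eta}$. Hence each round $t\in F$ multiplies the total weight by at most $1-\frac{\eta h_t}{1+\eta}\le\exp(-\frac{\eta h_t}{1+\eta})$, and
\[
\exp\Big(-\eta\sum_{t\in F}\ell_t(i)\Big)\le\sum_jw_{T+1}(j)\le n\exp\Big(-\frac{\eta}{1+\eta}\sum_{t\in F}h_t\Big).
\]
Take logarithms.
\end{proof}

\subsection{Full Feedback: Regret $O(T\log n/k)$}

\begin{theorem}\label{thm:full}
Under full feedback, Algorithm~\ref{alg:hedge} with a suitable $\eta$ satisfies
\[
R_T(\cA)\le\min\Big\{\sqrt{\frac{T\log n}{2}},\ (1-\alpha)\frac{T\log n}{k}\Big\}.
\]
\end{theorem}

\begin{proof}
Here $h_t$ does not depend on $Q$. By \eqref{eq:loss} and Lemma~\ref{lem:hedge},
\[
L_T(\cA)=(1-\alpha)\sum_th_t\le(1-\alpha)(1+\eta)\Big(L_T^*+\frac{\log n}{\eta}\Big).
\]
The choice $\eta=\alpha/(1-\alpha)$ makes $(1-\alpha)(1+\eta)=1$ and gives the second bound. The first is the textbook guarantee of Hedge without queries: $\sum_th_t\le L_T^*+\sqrt{(T\log n)/2}$ when $\eta=\sqrt{8\log n/T}$ \cite[Theorem~2.2]{CBL06}.\footnote{This is the only result we import, and it serves only to sharpen a constant. Lemma~\ref{lem:hedge} already gives $\sum_th_t-L_T^*\le\eta T+(\log n)/\eta$, hence $2\sqrt{T\log n}$.}
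\end{proof}

\subsection{Label Efficient Feedback: Regret $O(T^2\log n/k^2)$}

\begin{theorem}\label{thm:le}
Under label efficient feedback, Algorithm~\ref{alg:hedge} with a suitable $\eta$ satisfies
\[
R_T(\cA)\le2(1-\alpha)\min\Big\{T\sqrt{\frac{2\log n}{k}},\ e^{\alpha}\,\frac{T^2\log n}{k^2}\Big\}.
\]
\end{theorem}

Since $(1-\alpha)e^\alpha\le1$, this contains the bound of \cite{Russo24}. Now $h_t$ depends on $Q$, and we compare its value on queried and unqueried rounds.

\begin{lemma}\label{lem:swap}
For every round $t$, we have $\E[h_t\mid t\notin Q]\le e^{\eta}\,\E[h_t\mid t\in Q]$.
\end{lemma}

\begin{proof}
Draw $Q$ uniformly among the $k$-sets avoiding $t$, and replace a uniformly random element of it by $t$. The resulting set $Q'$ is uniform among the $k$-sets containing $t$. Before round $t$, the run with $Q'$ has the same observations as the run with $Q$, except that one may be missing. Its weights $w'_t$ thus satisfy $e^{-\eta}w'_t(i)\le w_t(i)\le w'_t(i)$ for all $i$. Hence $p_t(i)\le e^\eta p'_t(i)$, and so $h_t\le e^\eta h'_t$.
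\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:le}]
Each round lies in $Q$ with probability $\alpha$. We apply \eqref{eq:loss} and Lemma~\ref{lem:swap}, and then Lemma~\ref{lem:hedge} for the best fixed action, using $1+\eta\le e^\eta$:
\begin{equation}\label{eq:le}
L_T(\cA)\le\frac{1-\alpha}{\alpha}\,e^\eta\,\E\sum_{t\in Q}h_t
\le(1-\alpha)\,e^{2\eta}\Big(L_T^*+\frac{\log n}{\alpha\eta}\Big).
\end{equation}
For $\eta=\alpha/2$ the coefficient of $L_T^*\ge0$ is at most $1$, which gives the second bound. For the first, multiply \eqref{eq:le} by $e^{-2\eta}$ and use $e^{-2\eta}\ge1-2\eta$ and $L_T(\cA)\le T-k$ to get
\[
L_T(\cA)-L_T^*\le(T-k)\Big(2\eta+\frac{\log n}{k\eta}\Big).
\]
Now take $\eta=\sqrt{\log n/(2k)}$.
\end{proof}

\section{Lower Bounds}

We treat the two models together. In both, $Q\subseteq F$, $|F|\le m$ and $\rho=\min\{T/\sqrt m,\,T^2/(km)\}$.

Let $N=12m$ and $s\in[N]$. The adversary prepares a \emph{deck} of cards with values $x_1,\dots,x_N$. The first $s$ values are independent uniform signs, and the others are $0$. For each round $t$ it draws a card $J_t\in[N]$ uniformly and independently, and sets $y_t=x_{J_t}$. Action $1$ has label $+1$ and all other actions have label $-1$. In round $t$, an action with label $a$ has loss
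\[
\frac{1-a\,y_t}{2}.
\]
The sum $S=\sum_jx_j$ of the deck satisfies $\E S^2=s$ and $\E S^4=3s^2-2s\le3s^2$. H\"older's inequality, in the form $(\E S^2)^3\le(\E|S|)^2\,\E S^4$, gives the familiar estimate
\begin{equation}\label{eq:walk}
\E|S|\ge\sqrt{s/3}.
\end{equation}

\begin{lemma}\label{lem:lb}
For every algorithm $\cA$ with at most $k$ queries and every $s\in[N]$,
\[
24m\,R_T(\cA)\ge\frac{T+k}{2}\,\E|S|-ks .
\]
\end{lemma}

\begin{proof}
Let $a_t$ be the label of $i_t$, and let $\sigma$ be the sign of $S$, with $\sigma=1$ if $S=0$. Given the deck, $\sigma y_t$ has mean $|S|/N$. Comparing with a fixed action of label $\sigma$ and averaging over the instance,
\begin{equation}\label{eq:regret}
2N\,R_T(\cA)\ge N\sum_t\E[(\sigma-a_t)y_t]=T\,\E|S|-N\sum_t\E[a_ty_t].
\end{equation}

\emph{What the learner knows.} Let $\cH_t$ consist of the learner's random seed and the triples $(u,J_u,y_u)$ for the observed rounds $u<t$. It determines whether $t\in Q$ and whether $t\in F$, and it determines $a_t$ when $t\notin Q$. The draw $J_t$ is independent of the deck and $\cH_t$ together.

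Flipping the sign of an unseen card leaves $\cH_t$ unchanged. Hence the martingale $M_t=\E[S\mid\cH_t]$ is the sum of the values of the distinct cards seen before round $t$. It starts at $0$, and it can move, by $\pm1$, only when $t\in F$ and $J_t\le s$. Martingale increments are orthogonal, so its final value $M=M_{T+1}$ satisfies
\[
\E M^2\le\sum_t\bbP[t\in F]\cdot\frac sN\le\frac{s}{12}.
\]
By \eqref{eq:walk}, it follows that $\E|M|\le\sqrt{s/12}\le\frac12\E|S|$.

\emph{What the learner gains.} If $t\in Q$, then $N\,\E[a_ty_t\mid\cH_t]\le N\,\bbP[J_t\le s]=s$. If $t\notin Q$, then $N\,\E[a_ty_t\mid\cH_t]=a_tM_t\le\E[\,|M|\mid\cH_t]$. Summing over $t$, and using $|M|\le s$ and $|Q|\le k$,
\[
N\sum_t\E[a_ty_t]\le\E\big[\,|Q|\,s+(T-|Q|)\,|M|\,\big]\le ks+(T-k)\,\E|M|\le ks+\frac{T-k}{2}\,\E|S| .
\]
Substitute this into \eqref{eq:regret}.
\end{proof}

It remains to choose $s$.

\begin{theorem}\label{thm:lb}
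In either feedback model, every algorithm $\cA$ with at most $k$ queries satisfies:
\begin{itemize}
\item $R_T(\cA)\ge\min\Big\{\dfrac{T}{48\sqrt m},\ \dfrac{T^2}{1632\,km}\Big\}$ if $k\le T/7$;
\item $R_T(\cA)\ge\dfrac{T-k}{48m}=\dfrac{\alpha(1-\alpha)}{48}\cdot\dfrac{T^2}{km}$ for all $k\in[T]$.
\end{itemize}
\end{theorem}

\begin{proof}
For the second bound, take $s=1$ in Lemma~\ref{lem:lb}, so that $|S|=1$. For the first, take $s=\min\{12m,\lfloor T^2/(48k^2)\rfloor\}\ge1$. Then $ks\le T\sqrt{s/48}$, so the lemma and \eqref{eq:walk} give
\[
24m\,R_T(\cA)\ge T\sqrt{s/12}-ks\ge T\sqrt{s/48}\ge T\min\Big\{\frac{\sqrt m}{2},\ \frac{T}{68k}\Big\}.
\]
The last step uses $\lfloor z\rfloor\ge z/2$ for $z\ge1$, and $48\cdot96\le68^2$.
\end{proof}

The constants of the two branches in \cite{Russo24} are $1/(4e^8\sqrt5)$ and $1/(320e^2)$. Both are smaller than $1/1632$, and smaller than $\alpha(1-\alpha)/48$ when $1/7\le\alpha\le0.97$.

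\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is the first part of Theorem~\ref{thm:lb} if $\alpha\le1/7$, and the second part otherwise. The upper bound follows from Theorems~\ref{thm:full} and~\ref{thm:le}, since $2e\le6$ and $2\sqrt{2\log n}\le6\log n$. For the $\sqrt T$ branch, note that $k<\sqrt T$ forces $T\ge k^2+1\ge2k$, and so $1-\alpha\ge1/2$.
\end{proof}

\section{The Stochastic i.i.d.\ Setting}

Suppose that the loss vectors are drawn independently from an unknown distribution on $[0,1]^n$, and that expected regret is measured against the action of smallest mean. As in the hard instances of \cite{Russo24}, the losses within a round may be correlated.

\begin{corollary}
Theorems~\ref{thm:main}, \ref{thm:full}, \ref{thm:le} and~\ref{thm:lb} also hold in this setting.
\end{corollary}

\begin{proof}
The upper bounds hold for every loss sequence, hence in expectation. For the lower bounds, fix the deck. The loss vectors are then i.i.d., and an action of label $\sigma$ has the smallest mean. The middle term of \eqref{eq:regret}, which is the quantity we bounded from below, is therefore $2N$ times the stochastic regret averaged over decks. Some deck attains at least this average.
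\end{proof}

Russo et al.\ also analyze Follow-The-Leader and Explore-Then-Commit on stochastic losses. We do not revisit those algorithm-specific results.

\section{Conclusions}

The minimax rates for best-action queries follow from the small-loss bound for Hedge, one swap in the query set, and two moments of a sum of signs. The resulting bounds match in $T$ and $k$ for every budget. As in \cite{Russo24}, the lower bounds use only two distinct actions, so they do not address the dependence on $n$. It would be interesting to see whether a deck of sign vectors yields that dependence with an equally short proof.

\begin{thebibliography}{99}

\bibitem{AJLMT19}
J.~Abernethy, Y.~H. Jung, C.~Lee, A.~McMillan, and A.~Tewari.
Online learning via the differential privacy lens.
In \emph{NeurIPS}, 2019. arXiv:1711.10019.

\bibitem{BCMS26}
F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and F.~E. Stradi.
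Multi-armed bandits with best-action queries.
arXiv:2605.08287, 2026.

\bibitem{BGIKM23}
A.~Bhaskara, S.~Gollapudi, S.~Im, K.~Kollias, and K.~Munagala.
Online learning and bandits with queried hints.
In \emph{ITCS}, 2023.

\bibitem{BE02}
O.~Bousquet and A.~Elisseeff.
Stability and generalization.
\emph{Journal of Machine Learning Research}, 2:499--526, 2002.

\bibitem{CBL06}
N.~Cesa-Bianchi and G.~Lugosi.
\emph{Prediction, Learning, and Games}.
Cambridge University Press, 2006.

\bibitem{CBLS05}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction.
\emph{IEEE Transactions on Information Theory}, 51(6):2152--2162, 2005.

\bibitem{DGLR26}
S.~Di Gregorio, A.~Gupta, S.~Leonardi, and M.~Russo.
Online convex optimization with sublinear noisy probes.
arXiv:2606.14640, 2026.

\bibitem{FS97}
Y.~Freund and R.~E. Schapire.
A decision-theoretic generalization of on-line learning and an application to boosting.
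\emph{Journal of Computer and System Sciences}, 55(1):119--139, 1997.

\bibitem{Guan26}
Y.~Guan.
Bandits with probing: Optimal coverage and the role of feedback.
arXiv:2609.15248, 2026.

\bibitem{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem{Russo24}
M.~Russo, A.~Celli, R.~Colini Baldeschi, F.~Fusco, D.~Haimovich, D.~Karamshuk, S.~Leonardi, and N.~Tax.
Online learning with sublinear best-action queries.
In \emph{NeurIPS}, 2024. arXiv:2407.16355.

\bibitem{SSBD14}
S.~Shalev-Shwartz and S.~Ben-David.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press, 2014.

\end{thebibliography}
\end{document}
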